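# AN ELEMENTARY PROOF OF BERTSEKAS'S LOCAL RATE ESTIMATE FOR THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1975 Bertsekas bounded the ratio of successive multiplier errors in the method of multipliers by $\max|1-ce|^{-1}$. Here $c$ is the penalty parameter, and $e$ runs over the eigenvalues, on a neighborhood of the solution, of a matrix independent of $c$. The result concerns twice continuously differentiable problems with equality constraints. It assumes second order sufficiency, a nonsingular Hessian of the Lagrangian, and sufficiently large penalty parameters in a bounded interval. We give a short proof with the same constant on the same neighborhood. The proof consists of one elimination in the stationarity equations and one minimization over a line segment. It uses no fixed point theorem, implicit function theorem, dual functional, matrix inversion identity or integral. The companion estimates for approximate minimization and for other step sizes are also recovered.

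**1. Introduction.** The method of multipliers of Hestenes [10] and Powell [16] alternates between minimizing an augmented Lagrangian and correcting a multiplier estimate. Its advantage over the pure penalty method is that, near a regular solution, it converges linearly for a fixed large penalty parameter, with a ratio that becomes small as the parameter grows. The main theorem of Bertsekas [2, Prop. 2] makes this quantitative. Under second order sufficiency, with a nonsingular Hessian of the Lagrangian and penalty parameters in a suitable compact interval, it gives an explicit ratio valid at every step taken in a given neighborhood. Our purpose is to prove this theorem with as little apparatus as possible.

The proof in [2] has four stages. A contraction argument produces the local minimizers. The dual functional of the augmented problem is then differentiated twice, by formulas which rest on the implicit function theorem (see Buys [5] and Luenberger [13]). A matrix inversion identity extracts the penalty parameter from its Hessian. Finally, that Hessian is integrated along a segment. Polyak and Tret'yakov [15] and Bertsekas [3] allow unbounded penalty parameters. So does the monograph [4, § 2.2], which again relies on an implicit function theorem, matrix identities and integration. Rockafellar [17], [18] obtains rates from the theory of the proximal point algorithm. The analyses in [8], [11], [12] reach degenerate or more general problems through perturbation and error bounds for the optimality system, but they do not give the constant of [2] on its stated neighborhood. For quadratic problems with linear constraints the matter is one of linear algebra; see Fortin and Glowinski [9] and the recent treatments [7], [14].

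Our proof reads the iteration backward. The old multiplier is an explicit function of the minimizer and the new multiplier, and these two are linked by an equation that does not contain the penalty parameter. Taking increments therefore produces the required matrix in its final form. Only continuity of the minimizers is needed for this, and continuity follows from uniqueness. The ingredients are not new. The pair of equations appears in [4] and underlies the proximal interpretation of [17]. The continuity argument is that of Berge's maximum theorem [1]. The passage from small increments to a finite step is a mean value argument, carried out by adding a multiple of the distance in the manner of Ekeland [6]. Our contribution is the observation that these suffice for the full estimate, without the local duality theory.

The minimizers are constructed in § 2 and the theorem is proved in § 3. The proofs of Propositions 1 and 2 make up the whole argument. An example in § 3 shows that the segment cannot be replaced by its two endpoints. In §§ 4 and 5 we deduce the remaining propositions of [2].

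**2. The method and its local minimizers.** Let $f:R^n\to R$ and $h:R^n\to R^m$ be twice continuously differentiable. The problem is to

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0. \tag{1}$$

Vectors are columns, a prime denotes transposition, and $\nabla h$ is the $m\times n$ Jacobian. Open and closed Euclidean balls are written $B(z;s)$ and $\bar B(z;s)$. Put

$$l(x,\lambda)=f(x)+\lambda'h(x),\qquad l(x,\lambda,c)=l(x,\lambda)+\tfrac12c\|h(x)\|^2 .$$

We write $\nabla l$ for the gradients of these functions in $x$, and $H(x,\lambda)$, $H(x,\lambda,c)$ for their Hessians in $x$.

Throughout, $(x^*,\lambda^*)$ satisfies the second order sufficiency conditions. That is, $h(x^*)=0$, $\nabla l(x^*,\lambda^*)=0$, the matrix $\nabla h(x^*)$ has rank $m$, and

$$y'H(x^*,\lambda^*)y>0\quad\text{whenever }\nabla h(x^*)y=0,\ y\ne0. \tag{2}$$

The matrix $H(x^*,\lambda^*,c)=H(x^*,\lambda^*)+c\nabla h(x^*)'\nabla h(x^*)$ is then positive definite for all $c$ from some $c^*>0$ on. Otherwise there would be unit vectors $y_j$ with $y_j'H(x^*,\lambda^*,j)y_j\le0$, and a limit point of these would violate (2).

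Fix such a $c^*$ and any $\bar c\ge c^*$. By continuity and compactness there are $\varepsilon^*,\delta^*>0$ such that

$$H(x,\lambda,c)\text{ is positive definite on }\bar B(x^*;\varepsilon^*)\times\bar B(\lambda^*;\delta^*)\times[c^*,\bar c]. \tag{3}$$

We fix any radii with this property; those constructed in [2] have it. Let $L>0$ be a Lipschitz constant of $h$ on $\bar B(x^*;\varepsilon^*)$.

PROPOSITION 1. *Let* (3) *hold. For $\lambda\in\bar B(\lambda^*;\delta^*)$ and $c\in[c^*,\bar c]$, the function $l(\cdot,\lambda,c)$ has a unique minimizer $x(\lambda,c)$ on $\bar B(x^*;\varepsilon^*)$. It depends continuously on $(\lambda,c)$, and $x(\lambda^*,c)=x^*$. For each $\varepsilon\in(0,\varepsilon^*]$ there is a $\delta\in(0,\delta^*]$ such that*

$$x(\lambda,c)\in B(x^*;\varepsilon)\qquad\forall\,\lambda\in B(\lambda^*;\delta),\ c\in[c^*,\bar c]. \tag{4}$$

*Proof.* By (3) the function is strictly convex on a compact ball, so it has exactly one minimizer there. If $(\lambda_j,c_j)\to(\lambda,c)$, every limit point of $x(\lambda_j,c_j)$ minimizes $l(\cdot,\lambda,c)$ on the ball and hence equals $x(\lambda,c)$. This proves continuity. Since $\nabla l(x^*,\lambda^*,c)=0$, we have $x(\lambda^*,c)=x^*$. Uniform continuity now gives (4). Q.E.D.

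From now on $\varepsilon\le\varepsilon^*$ and $\delta\le\delta^*$ are any positive numbers satisfying (4). The method of multipliers is the iteration

$$\lambda_{k+1}=\mu(\lambda_k,c_k),\qquad\text{where}\quad \mu(\lambda,c)=\lambda+c\,h(x(\lambda,c)). \tag{5}$$

Let $\lambda\in B(\lambda^*;\delta)$ and $c\in[c^*,\bar c]$, and write $x=x(\lambda,c)$, $\mu=\mu(\lambda,c)$. Since $\|h(x)\|\le L\varepsilon$, the pair $(x,\mu)$ belongs to

$$K=\bar B(x^*;\varepsilon)\times\bar B(\lambda^*;\delta+\bar cL\varepsilon).$$

By (4) the minimizer is interior, so $\nabla l(x,\lambda,c)=0$. In terms of the ordinary Lagrangian this reads

$$\nabla l(x,\mu)=0,\qquad \lambda=\mu-c\,h(x). \tag{6}$$

**3. The rate of convergence.** Assume for the rest of the paper, as in [2], that $H(x,\mu)$ is nonsingular on $K$. Let $E$ be the compact set of all eigenvalues of the symmetric matrices

$$D(x,\mu)=-\nabla h(x)\,H(x,\mu)^{-1}\,\nabla h(x)',\qquad (x,\mu)\in K,$$

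and put

$$r(c)=\max_{e\in E}\frac1{|1-ce|}. \tag{7}$$

If a denominator vanishes, then $r(c)=\infty$ and the bound below is vacuous. The following is [2, Prop. 2], in which $r(c_k)$ is called $r_k$. It is also assumed there that $D$ is invertible and that the iterates converge; neither assumption is needed.

PROPOSITION 2. *Let* (3) *and* (4) *hold, and let $H(x,\mu)$ be nonsingular on $K$. Whenever $\lambda_k\in B(\lambda^*;\delta)$ and $c_k\in[c^*,\bar c]$, the iteration* (5) *satisfies*

$$\|\lambda_{k+1}-\lambda^*\|\le r(c_k)\,\|\lambda_k-\lambda^*\|. \tag{8}$$

*Proof.* Fix $c=c_k$, omit it from $x(\cdot)$ and $\mu(\cdot)$, and let $\rho>r(c)$. Take any $\lambda\in B(\lambda^*;\delta)$, and let $H$, $A$, $D$ be the values of $H$, $\nabla h$, $D$ at $(x(\lambda),\mu(\lambda))\in K$.

Give $\lambda$ an increment $\Delta\lambda$. By continuity, the resulting increments $\Delta x$, $\Delta\mu$, $\Delta h$ of $x(\lambda)$, $\mu(\lambda)$, $h(x(\lambda))$ tend to zero with $\Delta\lambda$. Write $o(1)$ for matrices that tend to zero with $\Delta\lambda$. The first equation of (6) and the differentiability of $\nabla l$ and $h$ give

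$$(H+o(1))\Delta x+(A'+o(1))\Delta\mu=0,\qquad \Delta h=(A+o(1))\Delta x. \tag{9}$$

Eliminating $\Delta x$ and using the second equation of (6), we get

$$\Delta h=(D+o(1))\Delta\mu,\qquad \Delta\lambda=(I-cD+o(1))\Delta\mu. \tag{10}$$

Since $D$ is symmetric, $\|(I-cD)^{-1}\|\le r(c)<\rho$. Hence

$$\|\Delta\mu\|<\rho\|\Delta\lambda\|\quad\text{for all sufficiently small }\Delta\lambda\neq0. \tag{11}$$

Now minimize the continuous function

$$\varphi(\lambda)=\|\mu(\lambda)-\lambda^*\|+\rho\|\lambda-\lambda_k\|$$

over the segment from $\lambda^*$ to $\lambda_k$. From any point other than $\lambda_k$, a small step toward $\lambda_k$ lowers the second term by $\rho\|\Delta\lambda\|$, and by (11) it raises the first by less. So the minimum is attained at $\lambda_k$. Since $\mu(\lambda^*)=\lambda^*$,

$$\|\lambda_{k+1}-\lambda^*\|=\varphi(\lambda_k)\le\varphi(\lambda^*)=\rho\|\lambda_k-\lambda^*\|.$$

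Let $\rho$ decrease to $r(c)$. Q.E.D.

Local convergence follows as in [2, Cor. 2.1].

COROLLARY 2.1. *In the setting of Proposition 2, suppose that $0\notin E$ and that $\gamma>\max\{0,2/e\}$ for all $e\in E$. Let $\lambda_0\in B(\lambda^*;\delta)$, and let $c_k\in[c^*,\bar c]$ and $c_k\ge\gamma$ for all $k$. Then $r(\gamma)<1$ and $\|\lambda_k-\lambda^*\|\le r(\gamma)^k\|\lambda_0-\lambda^*\|$ for all $k$.*

*Proof.* For either sign of $e\in E$ we have $|1-c_ke|\ge|1-\gamma e|>1$. As $E$ is compact, $r(c_k)\le r(\gamma)<1$. Apply (8) inductively. Q.E.D.

The next variant will be used in §§ 4 and 5.

COROLLARY 2.2. *In the setting of Proposition 2, let $\lambda\in B(\lambda^*;\delta)$, $c\in[c^*,\bar c]$ and $r(c)<\infty$. For all real $a$ and $b$,*

$$\|a(\lambda-\lambda^*)+b\,h(x(\lambda,c))\|\le\max_{e\in E}\Big|a+\frac{be}{1-ce}\Big|\;\|\lambda-\lambda^*\|. \tag{12}$$

*Proof.* Call the vector on the left $\Phi(\lambda)$. It is continuous and vanishes at $\lambda^*$, and (10) gives

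$$\Delta\Phi=\big(aI+bD(I-cD)^{-1}+o(1)\big)\Delta\lambda .$$

The limiting matrix is symmetric, so its norm is at most the maximum in (12). Take $\rho$ above that maximum, and repeat the minimization with $\Phi(\lambda)$ in place of $\mu(\lambda)-\lambda^*$. Q.E.D.

One might hope to shorten the proof further by comparing (6) at $\lambda_k$ directly with (6) at $\lambda^*$, ignoring the multipliers in between. The constant (7) cannot be obtained in that way, even when $f$ is strictly convex on the ball and the constraint is linear.

*Example.* Let $x=(u,y)$, $q(u)=24u(1-u)$, and

$$f(u,y)=\tfrac12u^2+u^3-\tfrac12u^4+\tfrac1{384}\big(y-q(u)\big)^2,\qquad h(u,y)=u.$$

Here $x^*=0$ and $\lambda^*=0$. Take $c^*=\bar c=1$, $\varepsilon=\varepsilon^*=2$ and $\delta=\delta^*=4$. Differentiation gives

$$f_{yy}=\tfrac1{192},\qquad f_{uu}-f_{uy}^2/f_{yy}=1+\tfrac14y .$$

Thus (3) holds, $D=-(1+y/4)^{-1}$, and $r(1)=3/5$. For $\lambda_k=-3$ the gradient of the augmented Lagrangian vanishes at $(1,0)$, so $x(\lambda_k,1)=(1,0)$ and $\lambda_{k+1}=-2$. The inclusion in (4) holds at both $\lambda^*$ and $\lambda_k$, yet the error ratio is $2/3>3/5$. The only hypothesis that fails is (4) at other multipliers: interior minimizers lie on the parabola $y=q(u)$, which leaves the ball between $u=0$ and $u=1$.

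**4. Approximate minimization.** Suppose that the inner minimization stops at a point $x_k\in B(x^*;\varepsilon)$ with residual $v_k=\nabla l(x_k,\lambda_k,c_k)$, and that

$$\lambda_{k+1}=\lambda_k+c_kh(x_k). \tag{13}$$

Let $M$ be the least eigenvalue of $H(x,\lambda,c)$ over $\bar B(x^*;\varepsilon)\times\bar B(\lambda^*;\delta)\times[c^*,\bar c]$. It is positive by (3). Put

$$p(c)=\max_{e\in E}\Big|\frac{ce}{1-ce}\Big| .$$

The next statement combines [2, Props. 3 and 4]. Its reduction to the case of exact minimization is the one used there.

PROPOSITION 3. *In the setting of Proposition 2, let $\lambda_k\in B(\lambda^*;\delta)$, $x_k\in B(x^*;\varepsilon)$, $c_k\in[c^*,\bar c]$ and $r(c_k)<\infty$, and define $\lambda_{k+1}$ by* (13). *If $\|v_k\|\le\varepsilon_k$, then*

$$\|\lambda_{k+1}-\lambda^*\|\le r(c_k)\|\lambda_k-\lambda^*\|+\varepsilon_kc_kL/M. \tag{14}$$

*If $\|v_k\|\le\eta_k\|h(x_k)\|$ with $0\le\eta_k<M/L$, then*

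$$\|\lambda_{k+1}-\lambda^*\|\le\Big(r(c_k)+\frac{\eta_kL}{M-\eta_kL}\,p(c_k)\Big)\|\lambda_k-\lambda^*\|. \tag{15}$$

*Proof.* Let $z=x(\lambda_k,c_k)$ and $d=\|h(x_k)-h(z)\|$. Proposition 2 gives

$$\|\lambda_{k+1}-\lambda^*\|\le r(c_k)\|\lambda_k-\lambda^*\|+c_kd .$$

By strong convexity, $M\|x_k-z\|^2\le v_k'(x_k-z)$. Hence $Md\le L\|v_k\|$, which proves (14). Under the second criterion, $Md\le\eta_kL(d+\|h(z)\|)$, so

$$d\le\frac{\eta_kL}{M-\eta_kL}\,\|h(z)\| .$$

Finally, (12) with $a=0$ and $b=c_k$ gives $c_k\|h(z)\|\le p(c_k)\|\lambda_k-\lambda^*\|$, and (15) follows. Q.E.D.

**5. Other step sizes.** Return to exact minimization, but let the step size differ from the penalty parameter:

$$\lambda_{k+1}=\lambda_k+s_k\,h(x(\lambda_k,c_k)). \tag{16}$$

When $D$ is negative definite on $K$, we recover [2, Prop. 5].

PROPOSITION 4. *In the setting of Proposition 2, suppose that every $e\in E$ is negative. Let $\lambda_0\in B(\lambda^*;\delta)$, $c_k\in[c^*,\bar c]$ and $c_k\le s_k\le2c_k$. Then the iterates* (16) *stay in $B(\lambda^*;\delta)$, tend to $\lambda^*$, and satisfy*

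$$\|\lambda_{k+1}-\lambda^*\|\le\max_{e\in E}\Big|\frac{1+(s_k-c_k)e}{1-c_ke}\Big|\;\|\lambda_k-\lambda^*\|. \tag{17}$$

*Proof.* For $\lambda_k\in B(\lambda^*;\delta)$, inequality (17) is (12) with $a=1$ and $b=s_k$. On the compact set where $e\in E$, $c^*\le c\le\bar c$ and $c\le s\le2c$, we have $-2<se/(1-ce)<0$. The factors in (17) therefore have a common bound below one, and induction completes the proof. Q.E.D.

**6. Conclusions.** Under the hypotheses of [2], the local rate estimate for the method of multipliers follows from the continuity of the minimizers and the two equations (6). The constant and the neighborhood are unchanged, and the same argument yields the estimates for approximate minimization and for other step sizes. As in [2], the analysis is local and the penalty parameters are bounded. For neighborhoods that are uniform as $c\to\infty$, see [3], [4], [15].
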